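\documentclass[3p]{elsarticle}
\usepackage{amsfonts, amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathbb{X}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{frontmatter}
\title{No Piecewise Differentiable Acceleration of Value Iteration is
  Strongly Polynomial for Discounted Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Value iteration and modified policy iteration are known not to be
  strongly polynomial. We prove the same for every method that computes its
  next iterate as a piecewise differentiable function of its earlier
  iterates and their Bellman updates. For each fixed discount factor, the
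  number of iterations needed to find an optimal policy is unbounded on
  problems with two states and six actions. Anderson acceleration is not
  such a method, but for every memory length it fails in the same way on
  three states. Differentiability cannot be replaced by Lipschitz
  continuity: we give a Lipschitz method that is strongly polynomial for
  each fixed discount factor.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A discounted Markov Decision Process (MDP) with $n$ states and $m$
state-action pairs can be solved by iterating its Bellman operator $T$, by
policy iteration, or as a linear program \cite[Chapter 6]{puterman}. We
count exact arithmetic operations, and call an algorithm strongly
polynomial if, for a fixed discount factor $\beta\in(0,1)$, their number is
bounded by a polynomial in $n$ and $m$. Policy iteration has this property
by a theorem of Ye \cite{ye}; see \cite{hmz,scherrer} for better bounds and
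\cite{gst} for faster algorithms. Value iteration is weakly polynomial
\cite{tseng}, but Feinberg and Huang \cite{fh} showed that its running time
can grow arbitrarily fast with $m$.

The strongest extension of this result that we know of is due to Feinberg,
Huang, and Scherrer \cite{fhs}. They showed that a class of optimistic
policy iteration algorithms, including modified and $\lambda$-policy
iteration, has unbounded running time on deterministic MDPs with three
states and four actions. Their result does not cover methods that combine
several iterates, such as momentum \cite{ggc}, anchoring \cite{lr}, and
Anderson acceleration \cite{anderson,gs}. The lower bounds for first-order
methods in \cite{ggc,lr} use MDPs with more states than iterations, so they
do not rule out strong polynomiality.

This note rules it out for all piecewise differentiable methods
(Theorem~\ref{thm:main}). These methods may have unlimited memory, may be
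nonlinear, need not satisfy a span condition, and may switch among finitely
many formulas in any way. As a consequence, a strongly polynomial algorithm
that sees the MDP only through $T$ and its greedy policies must divide by
arbitrarily small numbers (Corollary~\ref{cor:div}). Anderson acceleration
does perform such divisions, and we show separately that it is not strongly
polynomial for any memory length (Theorem~\ref{thm:aa}). Finally, a method
with Lipschitz updates that uses only values of $T$ is strongly polynomial
(Theorem~\ref{thm:lip}), so the differentiability assumption is needed.

\section{Example}
\label{sec:example}

Fix $\beta\in(0,1)$, and put $\eta=\beta/4$ and $S=[1-2\eta,\,1-\eta]$. The
example has three parameters: $s\in S$, $\delta>0$, and $\varepsilon\in\R$.
Its state space is $\X=\{1,2\}$. State 2 is absorbing and has a single
action, with reward zero. The actions at state 1 are
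$\A(1)=\{0,1,2,3,4\}$. Action $a$ earns $r_a$, stays in state 1 with
probability $(1-\sigma_a)/\beta$, and otherwise moves to state 2, where
\[
\begin{array}{c|ccccc}
 a & 0 & 1 & 2 & 3 & 4\\ \hline
 r_a & \delta+\varepsilon & (1-\eta)\delta & (1+\eta)\delta & 0 & 0\\
 \sigma_a & s & (1-\eta)s & (1+\eta)s & 1 & 1-\beta
\end{array}
\]
Since $(1-\eta)(1-2\eta)>1-\beta$ and $(1+\eta)(1-\eta)<1$,
\begin{equation}\label{eq:order}
 1-\beta=\sigma_4<\sigma_1<\sigma_0<\sigma_2<\sigma_3=1 .
\end{equation}
In particular, the transition probabilities are well defined.

Actions 3 and 4 will hide the parameter $s$ except at points within
$O(\delta)$ of the solution, up to an additive constant. Actions 1 and 2
will in turn hide action 0 except within $O(\varepsilon)$ of it. Concealing
an affine piece where an algorithm has not looked is the resisting-oracle
idea of Nemirovsky and Yudin \cite{ny}. The difficulty here is to do this
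for arbitrarily many iterations with a fixed number of pieces.

\subsection{Discounted-reward criterion}

In any finite MDP, a \textit{policy} $\phi$ selects an action
$\phi(x)\in\A(x)$ at each state $x$. Write $r_\phi$ and $P_\phi$ for its
reward vector and transition matrix, and let
\[
 v^\phi=(I-\beta P_\phi)^{-1}r_\phi,\qquad
 T_\phi V=r_\phi+\beta P_\phi V,\qquad TV=\max_\phi T_\phi V .
\]
Maxima and inequalities are componentwise, and $\|\cdot\|$ is the maximum
norm. We write $\one$ for the vector of ones and $\one_x$ for the $x$th
unit vector. The operator $T$ is a monotone $\beta$-contraction whose fixed
point is $v^*=\max_\phi v^\phi$. A policy is \textit{optimal} if
$v^\phi=v^*$. It is \textit{greedy} for $V$ if $T_\phi V=TV$, and then its
actions are also called greedy. The optimal policies are exactly those
greedy for $v^*$ \cite[Section 6.2]{puterman}.

In the example, we identify a policy with its action $a$ at state 1. Its
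value there is $r_a/\sigma_a$. This equals $(\delta+\varepsilon)/s$ for
$a=0$, equals $\delta/s$ for $a=1,2$, and is zero for $a=3,4$. Thus action
0 is the only optimal action if $\varepsilon>0$, and is not optimal if
$\varepsilon<0$.

For $V\in\R^2$ we use the coordinates $u=V(1)-V(2)$ and $y=V(2)$. In these
coordinates $\beta P_a$ is diagonal with entries $1-\sigma_a$ and $\beta$,
and
\begin{equation}\label{eq:res}
 T_aV-V=\bigl(\psi_a(u),\,-(1-\beta)y\bigr),
 \qquad\text{where }\psi_a(u)=r_a-\sigma_a u .
\end{equation}
So the greedy actions are those that maximize $\psi_a(u)$. Note that
\begin{equation}\label{eq:hide}
 \max\{\psi_1(u),\psi_2(u)\}-\psi_0(u)=\eta\,|\delta-su|-\varepsilon .
\end{equation}

\subsection{Running time of piecewise differentiable methods}

\begin{definition}\label{def:method}
A \textit{rule} for iteration $j=0,1,\dots$ is a pair $(g,F)$, where
$g=(g_k)_{k\ge0}$ is an absolutely summable real sequence and
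$F:\R^{3n(j+1)}\to\R^n$ is differentiable. A \textit{piecewise
differentiable method} consists of a vector $V_0$ and a finite set
$\mathcal R_j$ of rules for each $j$. These may depend on $\beta$ and on
the state and action sets, but not on the rewards or transition
probabilities. At iteration $j$, a \textit{run} of the method chooses a
policy $\phi^{j+1}$ greedy for $V_j$ and a rule $(g,F)\in\mathcal R_j$, and
computes
\begin{align*}
 U_j&=V_j+\sum_{k=0}^\infty g_k\,(\beta P_{\phi^{j+1}})^k\,(TV_j-V_j),\\
 V_{j+1}&=F(V_0,TV_0,U_0,\dots,V_j,TV_j,U_j).
\end{align*}
The choices are unrestricted and may use complete knowledge of the MDP.
\end{definition}

Value iteration is the case $V_{j+1}=TV_j$. Taking $V_{j+1}=U_j$ gives
modified policy iteration for $g=(1,\dots,1,0,0,\dots)$, and
$\lambda$-policy iteration for $g_k=\lambda^k$ with $0\le\lambda<1$. Affine
maps $F$ give relaxation, momentum, and anchoring with any preset
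coefficients. The choice among rules accounts for Gauss--Seidel and
asynchronous updates in any order, restarts, safeguards, and all maxima and
minima. Nonlinear examples include Anderson acceleration with a preset
positive Tikhonov penalty, and updates computed by neural networks with
differentiable or ReLU activations. Auxiliary vectors of an algorithm can
be counted as extra iterates.

\begin{theorem}\label{thm:main}
Fix $\beta\in(0,1)$, a piecewise differentiable method, and $N\ge1$. For
all but finitely many $s\in S$ there is a $\delta_0>0$, and for each
$\delta\in(0,\delta_0)$ there is an $\varepsilon_0>0$, with the following
property. If $|\varepsilon|<\varepsilon_0$, then in every run action $0$ is
greedy for none of $V_0,\dots,V_{N-1}$. In particular, if
$0<\varepsilon<\varepsilon_0$, then none of $\phi^1,\dots,\phi^N$ is
optimal.
\end{theorem}

By \eqref{eq:hide}, the task is to show that no run reaches $u=\delta/s$
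exactly. We do this by differentiating with respect to $\delta$ at zero.

A \textit{script} $\tau$ of length $j\ge0$ is a list of actions
$a_i\in\{1,2,3,4\}$ and rules in $\mathcal R_i$, for $0\le i<j$. Execute
these rules with $T_{a_i}$ and $P_{a_i}$ in place of $T$ and
$P_{\phi^{i+1}}$, whether or not $a_i$ is greedy. This defines vectors
$V_i^\tau(s,\delta)$, $0\le i\le j$, for all $s\in S$ and $\delta\in\R$.
They are differentiable in $\delta$ and do not involve $\varepsilon$. Let
$u_i^\tau(s,\delta)$ be their $u$-coordinates. Call $\tau$
\textit{feasible at} $(s,\delta)$ if, for each $i<j$, the action $a_i$
maximizes $\psi_a(u_i^\tau(s,\delta))$ over $a\in\{1,2,3,4\}$.

\begin{lemma}\label{lem:der}
If a script $\tau$ of length $j$ is feasible at $(s_0,0)$ for some
$s_0\in S$, then $\partial_\delta u_j^\tau(s,0)=1/s$ for only finitely many
$s\in S$.
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the algebra of bounded real-analytic functions on the
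interval $(0,1/(1+\eta))$, which contains $S$. Call a function of
$(s,\delta)$ \textit{regular} if its value at $\delta=0$ is the same for
all $s\in S$, and each component of its $\delta$-derivative at $\delta=0$
agrees on $S$ with a member of $\mathcal B$. A differentiable map applied
to regular functions yields a regular function. This follows from the chain
rule, because the Jacobian is evaluated at a point that does not depend on
$s$.

We show by induction that all vectors computed by $\tau$ are regular. The
constant $V_0$ is regular. Suppose that $V_i^\tau$ is regular, with
coordinates $(u,y)$. Put $a=a_i$ and $G(z)=\sum_k g_kz^k$, where $g$ is the
sequence used at iteration $i$. The function $G$ is bounded and analytic on
$(-1,1)$. By \eqref{eq:res}, the coordinates of $U_i$ are
\[
 u+G(1-\sigma_a)\psi_a(u)\qquad\text{and}\qquad y-(1-\beta)G(\beta)y .
\]
The second is a constant multiple of $y$. If $a\in\{3,4\}$, the first is a
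constant multiple of $u$.

Now let $a\in\{1,2\}$. At $\delta=0$ we have $\psi_b(u)=-\sigma_bu$ for
$b=1,\dots,4$. By \eqref{eq:order}, feasibility forces $u(s_0,0)=0$. Hence
$u(s,0)=0$ for all $s\in S$, by regularity. The first coordinate of $U_i$
is $u+cG(1-cs)(\delta-su)$ with $c=1\pm\eta$. It vanishes at $\delta=0$,
and its derivative there is
\[
 w(s)+cG(1-cs)\bigl(1-sw(s)\bigr),
\]
where $w\in\mathcal B$ represents $\partial_\delta u(s,0)$. This function
belongs to $\mathcal B$, since $0<1-cs<1$ for $0<s<1/(1+\eta)$.

So $U_i$ is regular in all cases. The same holds for $T_aV_i^\tau$, which
is the case $G\equiv1$. Applying $F$ shows that $V_{i+1}^\tau$ is regular,
and the induction is complete.

Thus $\partial_\delta u_j^\tau(s,0)=w(s)$ on $S$ for some
$w\in\mathcal B$. The analytic function $1-sw(s)$ tends to 1 as
$s\downarrow0$, so it is not identically zero. It therefore has finitely
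many zeros in the compact interval $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are finitely many scripts of length less than $N$. Fix $s\in S$
outside the finite exceptional sets of those to which
Lemma~\ref{lem:der} applies. We claim that there is a $\delta_0>0$ such
that, for $0<\delta<\delta_0$,
\begin{equation}\label{eq:miss}
 \delta-s\,u_j^\tau(s,\delta)\ne0\quad
 \text{for every script $\tau$ of length $j<N$ feasible at $(s,\delta)$.}
\end{equation}
Otherwise a single script $\tau$ violates \eqref{eq:miss} along a sequence
$\delta_k\downarrow0$. By continuity, $\tau$ is feasible at $(s,0)$. The
equalities $u_j^\tau(s,\delta_k)=\delta_k/s$ give $u_j^\tau(s,0)=0$ and
$\partial_\delta u_j^\tau(s,0)=1/s$, contrary to the choice of $s$.

Fix $\delta\in(0,\delta_0)$. Let $\varepsilon_0>0$ be $\eta$ times the
least absolute value of the numbers in \eqref{eq:miss}, and consider any
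run with $|\varepsilon|<\varepsilon_0$. Let $0\le j<N$, and suppose that
action 0 is not greedy for any $V_i$ with $i<j$. Then the choices made in
the first $j$ iterations form a script $\tau$ feasible at $(s,\delta)$, and
$V_j=V_j^\tau(s,\delta)$. By \eqref{eq:hide}, action 0 is not greedy for
$V_j$ either. The theorem follows by induction on $j$.
\end{proof}

Hence no function of $n$, $m$, and $\beta$ bounds the number of iterations
of any piecewise differentiable method. If $\beta$ is rational, all the
data can be chosen rational. Since $\varepsilon$ may have either sign, it
also does not help to output a policy that is not greedy.

\begin{corollary}\label{cor:div}
Consider a deterministic algorithm that uses the operations $+,-,\times,/$
and comparisons. Suppose that its only access to the rewards and transition
probabilities is a subroutine that, given $V$, returns $TV$ and the greedy
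policy with the smallest action indices. If the algorithm returns an
optimal policy within $N$ steps on every MDP of
Section~\ref{sec:example} with $\delta,|\varepsilon|<1$, then its divisors
on these MDPs are not bounded away from zero.
\end{corollary}

\begin{proof}
Suppose that all divisors have absolute value at least $c>0$. Replace each
division by $z$ with multiplication by $\chi(z)$, where $\chi:\R\to\R$ is
differentiable and equals $1/z$ for $|z|\ge c$. No execution changes. The
executions follow finitely many paths, determined by the outcomes of
comparisons and by the returned policies. The first query is a constant.
Along each path, every later query is a differentiable function of the
earlier answers. These functions, together with $V_{j+1}=V_j$ for
executions that have stopped, form a piecewise differentiable method.

Choose $s$ and $\delta,\varepsilon\in(0,1)$ as in Theorem~\ref{thm:main}.
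On the MDPs with parameters $(s,\delta,\varepsilon)$ and
$(s,\delta,-\varepsilon)$, action 0 is not greedy at any query. By
induction, the two executions make the same queries and receive the same
answers, so they return the same policy. But these MDPs have no optimal
policy in common.
\end{proof}

In contrast, policy iteration reads $P_\phi$ directly, and Gaussian
elimination on $I-\beta P_\phi$ only divides by numbers that are at least
$1-\beta$.

\begin{remark}
Two states are necessary, since with one state every greedy policy is
optimal. Random transitions are necessary too. On deterministic MDPs, the
policy iteration step $V+(I-\beta P_\phi)^{-1}(TV-V)$ is one of finitely
many linear functions of $(V,TV)$. So deterministic examples like those in
\cite{fh,fhs} cannot prove Theorem~\ref{thm:main}.
\end{remark}

\begin{remark}
Suppose that $V_0$ and the sets $\mathcal R_j$ are drawn at random,
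independently of the MDP, and that the run is measurable. Take distinct
$s_i\in S$, $\delta=1/k$, and $\varepsilon=1/l$, and let $E_{ikl}$ be the
event that none of $\phi^1,\dots,\phi^N$ is optimal. By
Theorem~\ref{thm:main}, the iterated limit
$\liminf_i\liminf_k\liminf_l$ of the indicator of $E_{ikl}$ is 1 at every
sample point. Applying Fatou's lemma three times gives a single MDP on
which the probability of failure is as close to 1 as desired.
\end{remark}

\begin{remark}
The optimistic update
$V_{j+1}=\sum_{1\le k\le\infty}\lambda_{jk}T^k_{\phi^{j+1}}V_j$, with
preset probabilities $\lambda_{jk}$ and $T_\phi^\infty V=v^\phi$, satisfies
Definition~\ref{def:method} when the distribution $(\lambda_{jk})_k$ has a
finite mean. For $V_0=0$ the example works whenever every
$\lambda_{j\infty}<1$. Indeed, an update with action 2 multiplies
$\delta-su$ by $\sum_{k<\infty}\lambda_{jk}(1-\sigma_2)^k\in(0,1)$, and
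action 2 is the only greedy action while
$0<\varepsilon/\eta<\delta-su\le\delta$.
\end{remark}

\section{Examples for Anderson acceleration}

The next two examples have states $1,\dots,D$ and an absorbing state with
reward zero. All vectors that occur vanish at the absorbing state, so we
regard them as elements of $\R^D$. Fix $\xi_0\in\R^D$ and small
$\theta,\varepsilon>0$. An action at a state $x\le D$ is described by a
vector $b\ge0$ in $\R^D$. It moves to $y\le D$ with probability
$\theta b(y)/\beta$, moves to the absorbing state otherwise, and earns
$\theta\,b\cdot\xi_0-\xi_0(x)$. Besides its ordinary actions, state 1 has
an action 0 with vector $b_0$, whose reward is increased by $\varepsilon$.

\textit{Example A.} For an integer $d\ge1$, let $D=d+1$, $\xi_0=-\one_1$,
and $b_0=(2,\dots,2)$. State $x$ has the single ordinary action
$\one_{x-1}$, with indices taken modulo $D$.

\textit{Example B.} Let $D=2$, $\xi_0=(0,1)$, and $b_0=(0,0)$. The ordinary
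actions are $(2,3)$ and $(0,4)$ at state 1, and $(1,0)$ and $(0,2)$ at
state 2.

Related behavior is known for general fixed-point problems. Lerman and
Zhang \cite{lz} give linear maps on which Anderson acceleration reproduces
the plain iteration, as it nearly does in Example A. Quartz, Liu, and De
Sterck \cite{qls} give divergent runs in which the minimized residual is
zero in every full window. That residual is also zero in Example B.

\subsection{Optimal policies}

In terms of $e=V+\xi_0$, the update of an ordinary action $b$ is
$\theta\,b\cdot e$, and that of action 0 is
$\theta\,b_0\cdot e+\varepsilon$. Hence $v^\phi+\xi_0=0$ if $\phi(1)\ne0$,
while $v^\phi+\xi_0\ge\varepsilon\one_1$ if $\phi(1)=0$. So every optimal
policy uses action 0.

Let $h_x(e)$ be the maximum of $b\cdot e$ over the ordinary actions at $x$.
The map $h=(h_1,\dots,h_D)$ is continuous and positively homogeneous. If
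action 0 is deleted, then $T$ becomes $e\mapsto\theta h(e)$.

\subsection{Running time of Anderson acceleration}

Anderson acceleration with memory $d\in\{1,2,\dots,\infty\}$
\cite{anderson,gs} starts from $V_0=0$. At iteration $j$ it takes
$k=\min\{j,d\}$ and sets
\[
 V_{j+1}=\sum_{i=0}^k\alpha_i\,TV_{j-i},\quad
 \text{where $\alpha$ minimizes }
 \Bigl\|\sum_{i=0}^k\alpha_i(TV_{j-i}-V_{j-i})\Bigr\|_2
 \text{ subject to }\sum_{i=0}^k\alpha_i=1 .
\]
If the minimizer is not unique, $k$ is decreased until it is. As before,
$\phi^{j+1}$ is greedy for $V_j$.

\begin{theorem}\label{thm:aa}
Fix $\beta\in(0,1)$ and $N\ge1$. Consider Example A with $1\le d<\infty$,
or Example B with $2\le d\le\infty$. There are $\theta,\varepsilon>0$ for
which none of $\phi^1,\dots,\phi^N$ is optimal. Thus, for every $d$, the
number of iterations is unbounded on MDPs with three states and at most six
actions. In Example A the convention on nonunique minimizers is not used in
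these $N$ iterations.
\end{theorem}

\begin{proof}
Put $k_j=\min\{j,d\}$ in Example A and $k_j=\min\{j,2\}$ in Example B.
Define
\begin{equation}\label{eq:limit}
 \xi_{j+1}=h(\xi_j)-\sum_{i=1}^{k_j}\gamma_i\,h(\xi_{j-i}),\quad
 \text{where $\gamma$ minimizes }
 \Bigl\|\xi_j-\sum_{i=1}^{k_j}\gamma_i\,\xi_{j-i}\Bigr\|_2 .
\end{equation}
We first verify that, for all $j\ge0$,
\begin{equation}\label{eq:good}
 \xi_{j-1},\dots,\xi_{j-k_j}\text{ are linearly independent}
 \quad\text{and}\quad b_0\cdot\xi_j<h_1(\xi_j).
\end{equation}
In Example A, $h$ is a cyclic shift. By induction $\gamma=0$ and
$\xi_j=-\one_{j+1}$, since any $d+1$ consecutive vectors of this sequence
are orthonormal. Also $b_0\cdot\xi_j=-2<h_1(\xi_j)$.

In Example B, $\xi_1=(4,2)$ and $\xi_2=(14,4)-2(4,2)=(6,0)$. The values of
$h$ at $(0,1)$, $(2,1)$, $(1,0)$, $(1,2)$ are $(4,2)$, $(7,2)$, $(2,1)$,
$(8,4)$, respectively. Formula \eqref{eq:limit} therefore acts as follows.
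\[
\begin{array}{ccc|c|c}
 \xi_{j-2}&\xi_{j-1}&\xi_j&(\gamma_1,\gamma_2)&\xi_{j+1}\\ \hline
 (0,1)&(2,1)&(1,0)&(1/2,-1/2)&(1,2)/2\\
 (2,1)&(1,0)&(1,2)&(-3,2)&3\,(0,1)\\
 (1,0)&(1,2)&(0,1)&(1/2,-1/2)&(2,1)/2\\
 (1,2)&(0,1)&(2,1)&(-3,2)&3\,(1,0)
\end{array}
\]
Multiplying the three inputs by positive numbers does not change the
direction of the output. So $\xi_j$ cycles through positive multiples of
$(0,1),(2,1),(1,0),(1,2)$, which proves \eqref{eq:good}.

Now run the algorithm with action 0 deleted, and write
$V_j+\xi_0=\theta^jx_j$. We claim that, for each $j$, $x_j\to\xi_j$ as
$\theta\downarrow0$. We have $x_0=\xi_0$. Assume the claim up to $j$. For
$i\le j$ the residual $TV_i-V_i$ equals $-\theta^iz_i$, where
$z_i=x_i-\theta h(x_i)\to\xi_i$. In Example B the minimizer is never unique
for $k\ge3$, because four vectors in $\R^2$ are affinely dependent. So in
both examples the algorithm reaches $k=k_j$. Substitute
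$\alpha_i=-\theta^ic_i$ for $1\le i\le k_j$, so that
$\alpha_0=1+\sum_i\theta^ic_i$. The objective becomes
\[
 \theta^j\,\Bigl\|z_j-\sum_{i=1}^{k_j}c_i\,(z_{j-i}-\theta^iz_j)\Bigr\|_2 .
\]
By \eqref{eq:good}, the vectors in parentheses have linearly independent
limits. Hence the minimizer $c$ is unique for small $\theta$, and
$c\to\gamma$. It follows that
\[
 x_{j+1}=\alpha_0h(x_j)-\sum_{i=1}^{k_j}c_ih(x_{j-i})\to\xi_{j+1},
\]
which proves the claim.

By \eqref{eq:good}, we can fix $\theta$ so small that the numbers
$\theta^{j+1}(h_1(x_j)-b_0\cdot x_j)$, $0\le j<N$, are positive. Restore
action 0, with $\varepsilon>0$ smaller than all of them. By induction,
$V_0,\dots,V_{N-1}$ are unchanged and action 0 is greedy for none of them.
For the statement about three states, use Example A if $d=1$ and Example B
otherwise.
\end{proof}

\section{A strongly polynomial Lipschitz method}

Consider now an arbitrary MDP. Policy iteration is Newton's method for
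$V=TV$ \cite{pb}. We replace its Jacobian by finite differences, with an
increment proportional to the residual as in Steffensen's method
\cite{steffensen}. The differences are taken at enough points that one of
them avoids all kinks of $T$.

Let $L=nm^2$ and $\kappa=(5L)^{-n}$, and let $K$ be the least integer with
$6\beta^K<1-\beta$. For $t=1,\dots,L$ put
$z_t=\bigl(t/L,(t/L)^2,\dots,(t/L)^n\bigr)$. A \textit{round} starts from a
vector $V$. It computes $\rho=\|TV-V\|$ and, for each $t$,
\[
 Y_t=V+\rho z_t-\frac{2\rho}{1-\beta}\one,\qquad
 W_t=Y_t+(I-J_t)^{-1}(TY_t-Y_t),
\]
where column $x$ of the matrix $J_t$ is
$\bigl(TY_t-T(Y_t-\kappa\rho\one_x)\bigr)/(\kappa\rho)$. If $\rho=0$, it
sets $W_t=V$. The round returns $V'=T^K(\max_tW_t)$.

\begin{theorem}\label{thm:lip}
From any starting vector, $m-n+1$ rounds produce $v^*$ exactly. Thus an
optimal policy is found with $O(n^2m^3+mK)$ evaluations of $T$, and the
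method is strongly polynomial. Each point at which $T$ is evaluated is a
globally Lipschitz function, depending only on $n$, $m$, $\beta$, and the
index of the point, of the earlier points and their images under $T$.
\end{theorem}

\begin{proof}
If $\rho=0$, then $V'=V=v^*$. Let $\rho>0$.

\textit{Step 1: $W_t\le v^*$ for all $t$.} Put $Z_t=V+\rho z_t$. Since
$0\le z_t\le\one$, we have $V\le Z_t\le V+\rho\one$ and
$TV\le TZ_t\le TV+\rho\one$, so $\|TZ_t-Z_t\|\le2\rho$. Also
$TY_t-Y_t=TZ_t-Z_t+2\rho\one$. Let $\phi$ be greedy for $Y_t$. Then
$TY_t\ge T(Y_t-\kappa\rho\one_x)\ge T_\phi(Y_t-\kappa\rho\one_x)$. These
facts give
\begin{equation}\label{eq:cone}
 0\le TY_t-Y_t\le4\rho\one,\qquad 0\le J_t\le\beta P_\phi .
\end{equation}
Hence $I-J_t$ is invertible. Comparing Neumann series,
\[
 W_t\le Y_t+(I-\beta P_\phi)^{-1}(T_\phi Y_t-Y_t)=v^\phi\le v^* .
\]

\textit{Step 2: $W_t=v^\phi$ for some $t$ and some $\phi$ greedy for
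$Y_t$.} No hyperplane meets more than $n$ of the cubes
$\{z:\|z-z_t\|\le\kappa\}$. To see this, write its equation as
$c_0+\sum_{i=1}^nc_iz(i)=0$ with $\sum_{i=1}^n|c_i|=1$. If it met $n+1$
cubes, the polynomial $\sum_{i=0}^nc_i\zeta^i$ would have absolute value at
most $\kappa$ at $n+1$ of the nodes $t/L$. The absolute values of the
coefficients of each Lagrange basis polynomial for these nodes sum to at
most $(2L)^n$. This gives $1\le(n+1)(2L)^n\kappa\le(4/5)^n$, which is
false. By translation and scaling, no hyperplane meets more than $n$ of the
cubes $Q_t=\{Y:\|Y-Y_t\|\le\kappa\rho\}$.

The difference between the updates of two actions at the same state is an
affine function. It is either constant or vanishes exactly on a hyperplane.
There are fewer than $m^2$ such hyperplanes, so some $Q_t$ meets none of
them. A policy $\phi$ greedy for this $Y_t$ is greedy throughout $Q_t$.
Therefore $J_t=\beta P_\phi$ and $W_t=v^\phi$.

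\textit{Step 3: the number of rounds.} We use the action-elimination
argument of \cite{ye,hmz,scherrer}. Let
\[
 \Delta(x,a)=v^*(x)-r(x,a)-\beta\sum_yp(y|x,a)v^*(y)\ge0,
\]
where $r$ and $p$ are the rewards and transition probabilities. Take $t$
and $\phi$ from Step 2, and put $E=\|V-v^*\|$, $E'=\|V'-v^*\|$, and
$\Gamma=\max_x\Delta(x,\phi(x))$. The policy $\phi$ is also greedy for
$Z_t$, and $\|Z_t-v^*\|\le E+\rho\le3E$. Hence
\[
 \Gamma=\|(Tv^*-TZ_t)+(T_\phi Z_t-T_\phi v^*)\|\le6E .
\]
Steps 1 and 2 give $v^\phi\le\max_iW_i\le v^*$. Since
$v^*-v^\phi=(I-\beta P_\phi)^{-1}(v^*-T_\phi v^*)$, we obtain
$E'\le\beta^K\Gamma/(1-\beta)$. If $\Gamma=0$, then $V'=v^*$. Otherwise
$6E'<\Gamma\le6E$, so the round strictly shrinks the set
$\{(x,a):0<\Delta(x,a)\le6E\}$. This set has at most $m-n$ elements, so
$m-n+1$ rounds suffice. Each round evaluates $T$ at $1+(n+1)L+K$ points and
solves $L$ linear systems of order $n$.

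\textit{Step 4: Lipschitz continuity.} The points $Y_t$ and
$Y_t-\kappa\rho\one_x$ are Lipschitz functions of $(V,TV)$, and maxima
preserve Lipschitz continuity. It remains to consider
\[
 W_t-Y_t=\Psi(\rho,\rho J_t,TY_t-Y_t),\qquad\text{where }
 \Psi(\rho,M,f)=(I-M/\rho)^{-1}f\text{ and }\Psi(0,0,0)=0 .
\]
Here $\rho J_t$ is a linear function of the computed values of $T$. By
\eqref{eq:cone}, the argument of $\Psi$ lies in the closed convex cone
$C=\{(\rho,M,f):\|M\|\le\beta\rho,\ \|f\|\le4\rho\}$, where $\|M\|$ is the
induced norm. The map $\Psi$ is smooth near each nonzero point of $C$ and
is positively homogeneous of degree one. Its derivative is thus constant
along rays, and is bounded on $C\setminus\{0\}$ because the slice $\rho=1$
is compact. So $\Psi$ is Lipschitz on $C$. Composing it with the Euclidean
projection onto $C$ makes it globally Lipschitz and changes no run.
\end{proof}

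Hence Theorem~\ref{thm:main} becomes false if the maps $F$ in
Definition~\ref{def:method} are required to be Lipschitz instead of
differentiable, even with one rule per iteration and no use of the vectors
$U_j$.

\end{document}
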